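# The Memory Cost of Robustness: Delay Bounds for Online Change Detection in Uncertain Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Online change detection (OCD) in a linear system must separate an attack from a much larger, unknown state signal. When the system matrix is known, the detector only needs to store a counter. We show that uncertainty in the matrix makes memory a limiting resource. We consider unit Gaussian noise, $N$-dimensional states of norm at most $B$, and $r\le N$ uncertain meters. Attacks are bounded, have random signs, and carry average energy at least $\omega\ge1$ per meter. For sufficiently large $B$, every detector with $S$ bits of memory and false alarm period $\gamma$ has worst-case delay at least
$$\frac{c\,\ln\gamma}{\lceil S/(N\log_2B)\rceil\,(\omega+\ln N)}-N,$$
where $c>0$ is absolute. This holds with unlimited computation per sample. For matrices of bounded norm, a sketched CUSUM detector matches the bound up to constants when $\omega\gtrsim\ln N$, $B^3\le\ln\gamma\le B^{N-1}$ and $N\log B\lesssim S\lesssim rN\log B$. With at most $\frac N{16}\log_2B$ bits, the delay is at least $\gamma/12$ for all $\gamma\le B^{1/10}$.

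## Introduction

An online change detector watches a data stream and must react quickly to a change while rarely raising a false alarm. In power grids and MIMO links, the observations are a linear function of an unknown, time-varying state. A detector removes the state by forming residuals, which requires accurate knowledge of the system matrix.

Zhu, Huang, and Yang (2025) study the case where this matrix is only known to lie in an uncertainty set. Their detector, RoS-Guard, solves a robust program for each sample and passes one scalar to the next step. If the squared norm of the observations is at most $\alpha$, their two theorems combine to give a delay bound of $\alpha\gamma/\rho_L^2$. Here $\gamma$ is the false alarm period and $\rho_L$ is the smallest attack amplitude. This bound is linear in $\gamma$, whereas the classical delay for a known model is logarithmic.

We ask how far such a guarantee can be improved while the detector stays small. A detector could learn the matrix from the stream, but storing $r$ uncertain rows to the accuracy of the noise takes about $rN\log B$ bits. It might instead compress the rows, learn them in turn, or keep samples for later inspection. We show that, in the regime below, no such strategy improves on storing a few rows by more than a constant factor.

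Our results concern $r\le N$ uncertain meters, bounded attacks with random signs, and a large dynamic range $B$. The exact conditions are (C1) and (C2) in the Problem Statement. The contributions are as follows:

- **A lower bound for every finite-memory detector.** With $S$ bits, a detector gathers evidence no faster than $O(\lceil S/(N\log B)\rceil)$ scalar residuals would provide it, up to an additive $\ln N$ in the signal-to-noise ratio (Theorem 2).
- **A matching detector.** For $\omega\ge\max\{512,\ln N\}$, attack amplitudes at most $B$, $B^3\le\ln\gamma\le B^{N-1}$ and $S\ge4N\log_2B$, the optimal delay has order
$$\frac{\ln\gamma}{r\omega}\,\max\Big\{1,\ \frac{rN\log_2B}{S}\Big\}$$
(Corollary 1). The radius of the uncertainty set only affects how large $B$ must be.
- **A linear lower bound for small detectors.** If $S\le\frac N{16}\log_2B$ and $\gamma\le B^{1/10}$, the delay is at least $\gamma/12$ (Theorem 3). In this range, no better relaxation or solver can remove the linear dependence on $\gamma$ from a detector that keeps a single register of that size.

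## Related Work

Lorden (1971) introduced the minimax delay criterion, and Lai (1998) developed the change-of-measure method for lower bounds that we use in our last step. Li, Yılmaz, and Wang (2015) and Zhang and Wang (2021) treat time-varying states with a known matrix. Unnikrishnan, Veeravalli, and Meyn (2011) treat uncertain distributions. None of these works proves a lower bound in terms of memory.

Finite-memory testing goes back to Hellman and Cover (1970). More recently, Xie and Cardone (2026) study change detection from one-bit measurements with a known pre-change law. Penacho Riveiros, Barreau, and Bastianello (2026) analyze detectors that use a fixed number of past measurements of a linear Gaussian system. Our detector sees each sample exactly and may store any $S$-bit summary.

The closest lower bounds concern streaming regression. Following Raz (2016), Sharan, Sidford, and Valiant (2019) showed that subquadratic memory slows high-precision regression. OpenAI (2026) proved that $\Omega(N\log(1/\epsilon))$ noiseless samples are needed for accuracy $\epsilon$ with $O(N^2)$ bits. Dagan, Kur, and Shamir (2019) proved a quadratic memory bound for finding approximate null vectors. These results bound the one-time cost of producing an estimate. A detector need not produce one, and a cost independent of $\gamma$ does not affect the coefficient of $\ln\gamma$ in the delay. To our knowledge, Theorem 2 is the first memory lower bound on that coefficient under matrix uncertainty.

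Two ideas in our proof have earlier sources. Lemma 3 is a second-moment transversality argument in the style of Kaufman (1968). Lemma 4 follows the low-degree likelihood ratio method (Hopkins 2018; Kunisky, Wein, and Bandeira 2019), but projects onto a larger space that includes all bounded functions of low-rank projections of the data. The detector combines standard tools: the potential analysis of online least squares (Cesa-Bianchi, Long, and Warmuth 1996) and the Shiryaev–Roberts supermartingale.

## Problem Statement

Write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Throughout, $N\ge8$, $1\le r\le N$ and $\gamma>1$. The observation $x_t=(x_t',x_t'')\in\mathbb R^{N+r}$ is
$$x_t'=\theta_t+n_t',\qquad x_t''=W\theta_t+\mathbb 1\{t\ge t_a\}\,a_t+n_t''. \tag{1}$$
The noise is i.i.d. standard Gaussian, and $t_a$ is the change time. The states form an arbitrary deterministic sequence with $\|\theta_t\|\le B$. The system matrix consists of $I_N$ stacked on a fixed unknown matrix $W\in\mathcal W\subset\mathbb R^{r\times N}$.

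The entries of $a_t$ have independent fair signs. Their magnitudes are deterministic, unknown and time-varying, and each is either zero or in $[\rho_L,\rho_U]$. At least $u$ entries are nonzero at each time. We treat two classes together: $u=1$ (any nonempty support) and $u=r$ (all uncertain meters attacked). Put
$$\omega=u\rho_L^2/r,\qquad\text{so that}\qquad\|a_t\|^2\ge r\omega .$$

This specializes the model of Zhu, Huang, and Yang, with two changes. The amplitude bounds apply to $a_t$ rather than to its projection, and the signs are random. Some restriction of the second kind is needed: with a constant state $\theta$, a constant attack $a$ cannot be distinguished from the matrix $W+a\theta^T/\|\theta\|^2$.

An **$S$-bit detector** has at most $2^S$ memory states, including an initial state and an absorbing alarm state. It draws $Z_t$ from a fixed Markov kernel applied to $(Z_{t-1},x_t)$, and $\Gamma$ is the time of the alarm. The kernel may depend on $\mathcal W$ and on all the problem parameters, but not on the true $W$. Computation within a step is unrestricted. A clock, if used, counts as memory.

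Let $\mathcal F_t$ be generated by the observations and memory states up to time $t$. The worst-case delay is
$$J=\sup\ \operatorname{ess\,sup}\ \mathbb E_{t_a}\big[(\Gamma-t_a+1)^+\mid\mathcal F_{t_a-1}\big],$$
where the supremum is over $W$, the states, the attack magnitudes and $t_a$. A detector has **false alarm period $\gamma$** if $\mathbb E_\infty\Gamma\ge\gamma$ for every $W\in\mathcal W$ and every state sequence. Let $J^*(S,\gamma)$ be the infimum of $J$ over such $S$-bit detectors.

The lower bounds assume (C1), and the upper bounds assume (C2).

- **(C1)** $\mathcal W$ contains a Frobenius ball of radius $\delta\in(0,1]$, $\ \omega\ge1$, and $\ln B\ge2000\,(\omega+\ln(N/\delta))$.
- **(C2)** $\|W\|\le1$ for all $W\in\mathcal W$, $\ \omega\ge512$, and $B\ge17N$.

Column-wise boxes, ellipsoids and polyhedra with nonempty interior all contain such a ball. If $\omega=O(\ln N)$, then (C1) allows $B$ to be polynomial in $N/\delta$. The constants are not optimized.

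## Sketched Residual CUSUM

This section describes the detector that attains our lower bound. It (i) compresses the uncertain meters into $k\le r$ sums, (ii) learns to predict those sums, and (iii) accumulates the prediction errors.

Partition the $r$ meters into $k$ nonempty groups of size at most $2r/k$. Let the rows of $Q\in\mathbb R^{k\times r}$ be the indicators of the groups, normalized to unit length. The detector stores an estimate $\widehat W$ of $QW$ and an integer $V$.

**Algorithm 1.** Set $\widehat W=0$, $V=0$ and $h=\lceil\ln\gamma+4kB^2\rceil$. For each sample:

1. Set $e_t=Qx_t''-\widehat Wx_t'$ if $\|x_t'\|\le2B$, and $e_t=0$ otherwise.
2. Set $v_t=\lfloor\min\{\|e_t\|^2,r\rho_U^2\}/16\rfloor-k$ and $V\leftarrow\max\{V+v_t,0\}$. Raise the alarm if $V\ge h$.
3. Add $e_tx_t'^T/(8B^2)$ to $\widehat W$, and project onto the centered Frobenius ball of radius $\sqrt k$.
4. Round each entry of $\widehat W$ toward zero to a multiple of $g=1/(8\sqrt NB^2)$.

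## Theoretical Analysis

We first give the guarantees of Algorithm 1 and then the limits that apply to all detectors. Complete proofs are in Appendix A.

### Upper Bound on the Worst-Case Detection Delay

**Theorem 1.** *Assume (C2).*

*(a) Algorithm 1 uses at most $3kN\log_2B+\log_2(h+1)$ bits, has false alarm period $\gamma$, and satisfies*
$$J\le\frac{256\,(h+r\rho_U^2)}{k\omega}.$$

*(b) With unlimited memory, some detector with false alarm period $\gamma$ satisfies*
$$J\le\frac{64\ln\gamma}{r\omega}+\frac{18N\rho_U^2}{\omega}.$$

*Proof Sketch.* Before the change, any prediction error beyond the noise decreases the distance from $\widehat W$ to $QW$. After the change, the random signs cannot be predicted, so the score has drift of order $k\omega$. Part (b) uses least squares on blocks.

The bound in (b) does not involve $B$. The dependence on $B$ in the next two theorems is therefore caused by the memory limit.

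### Lower Bound for Every Finite-Memory Detector

**Theorem 2.** *Assume (C1), and let $k_S=\lceil S/(N\log_2B)\rceil$. Every $S$-bit detector with false alarm period $\gamma$ satisfies*
$$J\ge\frac{c\,\ln\gamma}{\min\{k_S(\omega+\ln N),\ r\omega\}}-N,$$
*where $c>0$ is an absolute constant.*

*Proof Sketch.* Feed the detector blocks of about $N/8$ random orthogonal states, and let the matrix $Y$ collect the attacks in one block. The block carries information $\|Y\|_F^2/2$. For a typical $W$, its effect on the memory is almost determined by functions of rank-$O(k_S)$ projections of the block, multiplied by polynomials of degree $O(k_SN)$. We project the likelihood ratio onto the span of these functions. This replaces $\|Y\|_F^2$ by $O(k_S\|Y\|^2+k_SN\ln N)$, and an attack spread over meters and time has $\|Y\|^2=O(\omega N)$.

**Corollary 1.** *Assume (C1), (C2), $\omega\ge\ln N$, $\rho_U\le B$ and $B^3\le\ln\gamma\le B^{N-1}$. For all $S\ge4N\log_2B$, up to absolute constant factors,*
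$$J^*(S,\gamma)\asymp\frac{\ln\gamma}{u\rho_L^2}\,\max\Big\{1,\ \frac{rN\log_2B}{S}\Big\}.$$

For comparison, suppose $W$ is known. The proof of Theorem 1(a) then applies with $k=r$, $\widehat W$ fixed at $W$, and $h=\lceil\ln\gamma\rceil$. In the same range of $\gamma$, this gives delay $O(\ln\gamma/(u\rho_L^2))$ with $O(\log\log\gamma)$ bits.

### Linear Delay for Small Detectors

**Theorem 3.** *Assume (C1) and $S\le\frac N{16}\log_2B$. Every $S$-bit detector with false alarm period $\gamma$ satisfies*
$$J\ge\tfrac1{12}\min\{\gamma,\ B^{1/10}\}.$$

*Proof Sketch.* With this little memory, only polynomials of degree below $N$ matter. On these, the attack acts like a signed measure of very small mass. The memory transitions before and after the change are therefore close in total variation.

A detector that ignores the data and stops with probability $1/\gamma$ at each step has $J=\gamma$. Under the hypotheses of Theorem 3, it is optimal within a factor of 12 whenever $\gamma\le B^{1/10}$.

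## Conclusion

Under the conditions of Corollary 1, each residual used for detection costs $\Theta(N\log B)$ bits. Attaining the order of the known-matrix delay then takes as much memory as storing all the uncertain rows. Our results are theoretical, and two gaps remain. For constant $\omega$, the upper and lower bounds differ by a factor of order $\ln N$. Also, the delay bound for Algorithm 1 has an additive term of order $B^2/\omega$, which is why tightness is proved only for large $\gamma$. We do not know whether that term is necessary.

## Appendix A: Theoretical Analysis

### Proof of Theorem 1

**Memory.** Each entry of $\widehat W$ takes at most $2\sqrt k/g+1\le B^3$ values. Before the alarm, $V$ takes at most $h$ values. This gives the stated number of bits.

**False alarms.** Suppose there is no change. Let $\zeta_t=Q(n_t''-Wn_t')$, and let $D_t$ be the value of $\widehat W-QW$ after step $t$. Put $\eta=1/(8B^2)$. If $\|x_t'\|\le2B$, then $D_{t-1}x_t'=\zeta_t-e_t$ and $\eta\|x_t'\|^2\le\frac12$. Hence
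$$\begin{aligned}\|D_{t-1}+\eta e_tx_t'^T\|_F^2&\le\|D_{t-1}\|_F^2+2\eta\,e_t^T(\zeta_t-e_t)+\tfrac\eta2\|e_t\|^2\\&\le\|D_{t-1}\|_F^2+\eta\big(\|\zeta_t\|^2-\tfrac12\|e_t\|^2\big).\end{aligned}$$
The final bound is trivial when $e_t=0$.

Since $\|QW\|_F\le\sqrt k$, projection does not increase the distance to $QW$. Rounding stays inside the ball and moves $\widehat W$ by at most $g\sqrt{kN}$, so it adds at most $4kg\sqrt N$ to the squared distance. With $\Phi_t=B^2\|D_t\|_F^2\in[0,4kB^2]$, we obtain
$$v_t\le\xi_t+\Phi_{t-1}-\Phi_t,\qquad\xi_t=\|\zeta_t\|^2/8-k/2 .$$

The $\zeta_t$ are i.i.d. centered Gaussians with covariance at most $2I_k$, so $\mathbb Ee^{\xi_t}\le(2/e)^{k/2}\le1$. Let $R_t=\sum_{j\le t}\exp(\xi_j+\dots+\xi_t)$. Then $R_t-t$ is a supermartingale. At an alarm, some sum $v_j+\dots+v_\Gamma$ is at least $h$, so $R_\Gamma\ge e^{h-4kB^2}\ge\gamma$. If $\mathbb E_\infty\Gamma$ is finite, optional stopping and Fatou's lemma give $\mathbb E_\infty\Gamma\ge\gamma$.

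**Delay.** Let $X$ be a symmetric random vector with $\|X\|^2\le T$, and let $w$ be fixed. Since $\max_\pm\|w\pm X\|\ge\|X\|$,
$$\mathbb E\min\{\|w+X\|^2,T\}\ge\tfrac12\mathbb E\|X\|^2. \tag{2}$$
After the change, condition on the past and on the current noise, and apply (2) with $X=Qa_t$. Independence of the signs gives $\mathbb E\|Qa_t\|^2\ge\frac k{2r}\|a_t\|^2\ge k\omega/2$. Also $\mathbb P(\|x_t'\|\le2B)\ge\frac12$. Therefore
$$\mathbb E[v_t\mid\mathcal F_{t-1}]\ge k\omega/128-2k\ge k\omega/256 .$$
The counter is at least $v_{t_a}+\dots+v_t$, and each score lies in $[-k,r\rho_U^2]$. Optional stopping when this sum first reaches $h$ proves (a).

**Unlimited memory.** Use blocks of $2N$ samples. In each block compute
$$R=\min_{W'\in\mathbb R^{r\times N}}\sum_t\|x_t''-W'x_t'\|^2,\qquad v=\tfrac18\min\{R,2Nr\rho_U^2\}-Nr .$$
Run CUSUM on the scores $v$ with threshold $\ln\gamma$. Without a change, the choice $W'=W$ gives $v\le\sum_t\xi_t$, where now $Q=I_r$ and $k=r$. The false alarm argument above applies.

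We also have $R=\|X''\Pi\|_F^2$. Here $X',X''$ are the data matrices of the block, and $\Pi$ projects onto $\ker X'$. This projection has rank at least $N$ and is independent of the signs. In a fully attacked block with attack matrix $Y$,
$$\mathbb E[\|Y\Pi\|_F^2\mid\Pi]=\sum_t\|a_t\|^2\Pi_{tt}\ge Nr\omega .$$
By (2), $\mathbb Ev\ge Nr\omega/32$, while $v\le Nr\rho_U^2/4$. Optional stopping, with one extra block for a change inside a block, gives
$$J\le2N+\frac{64\ln\gamma}{r\omega}+\frac{16N\rho_U^2}{\omega}.$$
Since $\omega\le\rho_U^2$, this proves (b). ∎

### Reduction to a Markov Chain on Memory States

For the lower bounds, assume (C1) and fix an $S$-bit detector with false alarm period $\gamma$ and $J<\infty$. Divide time into blocks of length $\ell$, where $1\le\ell\le N/8$.

**States.** In each block, the states are the columns of $B\Theta$. The matrix $\Theta\in\mathbb R^{N\times\ell}$ is a uniformly random orthonormal frame, independent across blocks. The detector's guarantees hold for every deterministic state sequence, so they also hold on average over these states.

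**Attacks.** Let $Y\in\mathbb R^{r\times\ell}$ collect the attacks in a block. If $u=1$, attack one meter at a time, in cyclic order, with amplitude $\pm\rho_L$. Restart the cycle in each block. If $u=r$, let every entry be $\pm\rho_L$. In both cases,
$$\|Y\|_F^2=\omega r\ell\le\omega N^2,\qquad\mathbb P(\|Y\|^2>28\omega N)\le e^{-N}. \tag{3}$$
Indeed, for $u=1$ we have $\|Y\|^2=\rho_L^2\lceil\ell/r\rceil\le2\omega N$. For $u=r$, the norm $\|Y\|$ is at most twice the maximum of $v^TYw$ over $\frac14$-nets of the two unit spheres. Hoeffding's inequality then bounds the probability in (3) by $9^{r+\ell}e^{-7N/2}\le e^{-N}$.

**Kernels.** Let $A(z,z'\mid\Theta,X)$ be the probability that the memory moves from $z$ to $z'$ during a block, given the frame $\Theta$ and the readings $X\in\mathbb R^{r\times\ell}$ of the uncertain meters. It does not depend on $W$. For a finite signed measure $\kappa$ on $\mathbb R^{r\times\ell}$, define
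$$K_W^\kappa(z,z')=\mathbb E_\Theta\int A(z,z'\mid\Theta,BW\Theta+y)\,\kappa(dy),\qquad\Delta_W(\kappa)=\max_z\sum_{z'}|K_W^\kappa(z,z')| .$$

Let $G$ denote a standard Gaussian matrix, and let $\mathsf N_Y$ be the law of $Y+G$. At block boundaries the memory is a Markov chain. Its kernel is $K_W^0=K_W^{\mathsf N_0}$ before the change and $K_W^1=\mathbb E_YK_W^{\mathsf N_Y}$ after it.

**Lemma 1.** *Let $W\in\mathcal W$ and $b=\lceil2J/\ell\rceil$. There is a memory state from which the alarm occurs within $b$ steps with probability at most $b\ell/\gamma$ under $K_W^0$, and at least $\frac12$ under $K_W^1$.*

*Proof.* Consider the non-alarm states reachable from the initial state under $K_W^0$. Let $z$ minimize the probability of an alarm within $b$ steps among them, and call this probability $p$. If $p>0$, then $\gamma\le\mathbb E_\infty\Gamma\le b\ell/p$. This gives the first claim.

Some deterministic sequence of system states leads to $z$ at a block boundary with positive probability. Place the change just after that boundary. For every continuation, the conditional expected delay from $z$ is at most $J$. Averaging over continuations and applying Markov's inequality gives the second claim. ∎

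### Balanced Measures Barely Affect the Memory

Write $\|\kappa\|_1$ for the total mass of $|\kappa|$, and put
$$\mu_m(\kappa)=\frac1{\sqrt{m!}}\int\|y\|_F^m\,|\kappa|(dy).$$
Call $\kappa$ **$(d,m)$-balanced** if $\mu_m(\kappa)<\infty$ and
$$\int\phi(yP)\,p(y)\,\kappa(dy)=0 \tag{4}$$
for every rank-$d$ orthogonal projection $P$ on $\mathbb R^\ell$, every bounded measurable $\phi$, and every polynomial $p$ of degree less than $m$.

**Lemma 2.** *Let $\Theta,\Theta'$ be independent uniform frames, and let $\Sigma=\Theta^T(I-\Theta'\Theta'^T)\Theta$. For $0\le d<\ell$ and $0<\epsilon\le10^{-5}$, the probability that $\Sigma$ has more than $d$ eigenvalues below $\epsilon^2$ is at most $\epsilon^{(d+1)N/2}$.*

*Proof.* Fix $\Theta'$, and put $\Pi=I-\Theta'\Theta'^T$ and $j=d+1$. The orthonormal $j$-frames in $\mathbb R^\ell$ have an $\epsilon$-net in operator norm of size at most $(3/\epsilon)^{j\ell}$. On the event in question, some frame $O$ in this net satisfies $\|\Pi\Theta O\|\le2\epsilon$.

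Fix $O$ and reveal the columns of $\Theta O$ in turn. Each is uniform on the unit sphere of the orthogonal complement of the earlier ones. This complement has dimension $n\le N$ and meets the range of $\Pi$ in a subspace of dimension $p\ge N-d-\ell\ge3N/4$.

For $\beta<1$, a uniform unit vector in $\mathbb R^n$ has squared projection at most $\beta p/n$ on a fixed $p$-dimensional subspace with probability at most $(e\beta)^{p/2}$ (Dasgupta and Gupta 2003, Lemma 2.2). Take $\beta=4\epsilon^2n/p\le16\epsilon^2/3$. Each column $v$ then satisfies $\|\Pi v\|\le2\epsilon$ with conditional probability at most $(4\epsilon)^{3N/4}$. The union bound gives
$$(3/\epsilon)^{jN/8}(4\epsilon)^{3jN/4}=(12288\,\epsilon^5)^{jN/8}\le\epsilon^{jN/2}.\qquad∎$$

Let $\overline W$ be the center of the ball in (C1). Draw $W$ by adding i.i.d. $\mathcal N(0,\nu^2)$ entries to $\overline W$, where $\nu=\delta/(2N)$. Markov's inequality and (C1) give
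$$\mathbb P(W\in\mathcal W)\ge\tfrac34,\qquad2N\sqrt\omega/\nu\le B^{1/8}. \tag{5}$$

**Lemma 3.** *If $\kappa$ is $(d,m)$-balanced, with $0\le d<\ell$ and $m\ge1$, then*
$$\mathbb E_W\Delta_W(\kappa)^2\le4^S\Big[\|\kappa\|_1^2\,B^{-(d+1)N/4}+\|\kappa\|_1\,\mu_m(\kappa)\,(\nu\sqrt B)^{-m}\Big].$$

*Proof.* By Cauchy–Schwarz, $\Delta_W(\kappa)^2\le2^S\sum_z\sum_{z'}K_W^\kappa(z,z')^2$. It suffices to bound the expectation of the inner sum by the bracket, for each $z$.

Expand the square using two independent frames:
$$\sum_{z'}K_W^\kappa(z,z')^2=\mathbb E_{\Theta,\Theta'}\int F(BW\Theta+y)\,\kappa(dy),$$
where
$$F(X)=\int\sum_{z'}A(z,z'\mid\Theta,X)\,A(z,z'\mid\Theta',BW\Theta'+y')\,\kappa(dy').$$
The sum over $z'$ lies in $[0,1]$, so $|F|\le\|\kappa\|_1$. The exceptional event of Lemma 2, with $\epsilon=B^{-1/2}$, thus contributes at most the first term of the bracket.

Outside that event, condition on $\Theta$, $\Theta'$ and $W\Theta'$. This fixes $F$. The rows of $BW\Theta$ are then independent Gaussians with covariance $B^2\nu^2\Sigma$. Let $P$ project onto eigenvectors for the $d$ smallest eigenvalues of $\Sigma$, so that $\Sigma\succeq B^{-1}(I-P)$. We can therefore write, in law,
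$$BW\Theta=U+sG(I-P),\qquad s=\nu\sqrt B,$$
with $U$ independent of $G$. Define
$$f(v,w)=\mathbb E\,F\big(U+v+(w+sG)(I-P)\big).$$
The conditional expectation to be bounded is $\int f(yP,y)\,\kappa(dy)$.

For fixed $v$, the map $w\mapsto f(v,w)$ is the Gaussian smoothing, at scale $s$, of a function bounded by $\|\kappa\|_1$. The $m$-th Hermite polynomial has $L^2$ norm $\sqrt{m!}$. Differentiating the Gaussian density therefore gives
$$\Big|\frac{d^m}{dt^m}f(v,tw)\Big|\le\|\kappa\|_1\sqrt{m!}\,(\|w\|_F/s)^m .$$
Expand $f(v,\cdot)$ at zero to degree $m-1$. The coefficients are bounded measurable functions of $v$, so the Taylor polynomial integrates to zero by (4). The remainder is at most $\|\kappa\|_1(\|y\|_F/s)^m/\sqrt{m!}$. Integrating it against $|\kappa|$ gives the second term. ∎

We also need a moment bound. Since $r\ell\le N^2$, we have $\mathbb E\|G\|_F^{2m}=\prod_{j<m}(r\ell+2j)\le N^{2m}m!$. Minkowski's inequality then gives
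$$\big(\mathbb E\|Y'+G\|_F^{2m}\big)^{1/2}\le(2\beta N)^m\sqrt{m!}\qquad\text{if }\|Y'\|_F\le\beta N\text{ and }\beta\ge1. \tag{6}$$

### Proof of Theorem 2

We first show that, up to a balanced measure, the likelihood ratio of an attack is controlled by its operator norm.

**Lemma 4.** *For every $Y\in\mathbb R^{r\times\ell}$, $1\le d\le\ell$ and $m\ge1$, there is $L\in L^2(\mathsf N_0)$ such that $\mathsf N_Y-L\,\mathsf N_0$ is $(d,m)$-balanced and*
$$\|L\|_2^2\le2^{d\ell}\,\ell^m\exp(3d\|Y\|^2).$$

*Proof.* Let $\mathcal V\subset L^2(\mathsf N_0)$ be the closed span of all the functions $\phi(yP)p(y)$ in (4). Let $L$ be the orthogonal projection of $d\mathsf N_Y/d\mathsf N_0$ onto $\mathcal V$. Then (4) holds by construction, and $\mu_m$ is finite by Cauchy–Schwarz.

For $f\in L^2(\mathsf N_0)$, let $f_j$ be the tensor of $j$-th derivatives of $w\mapsto\mathbb Ef(w+G)$ at zero. The Hermite expansion gives
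$$\|f\|_2^2=\sum_{j\ge0}\frac{\|f_j\|_F^2}{j!},\qquad\mathbb Ef(Y+G)=\sum_{j\ge0}\frac{\langle f_j,Y^{\otimes j}\rangle}{j!}. \tag{7}$$
View $f_j$ and $Y^{\otimes j}$ as $r^j\times\ell^j$ matrices. The latter is a Kronecker power, with operator norm $\|Y\|^j$.

Let $T_j\subset(\mathbb R^\ell)^{\otimes j}$ be spanned by the products $v_1\otimes\dots\otimes v_j$ in which all but at most $m$ factors lie in a common $d$-dimensional subspace. The subspace may differ from one product to another.

If $f(y)=\phi(yP)p(y)$, then for fixed $wP$ the function $\mathbb Ef(w+G)$ is a polynomial of degree less than $m$ in $w(I-P)$. Every derivative taken $m$ or more times in the latter variables vanishes. Hence the rows of $f_j$ lie in $T_j$. By linearity and continuity, the same holds for every $f\in\mathcal V$. For such $f$, the matrix $f_j$ has rank at most $\dim T_j$, so
$$|\langle f_j,Y^{\otimes j}\rangle|\le\|f_j\|_F\,\|Y\|^j\sqrt{\dim T_j}.$$
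Apply this to $f=L$, for which $\mathbb EL(Y+G)=\|L\|_2^2$. By (7) and Cauchy–Schwarz,
$$\|L\|_2^2\le\sum_{j\ge0}\frac{\|Y\|^{2j}\dim T_j}{j!}. \tag{8}$$

It remains to bound $\dim T_j$. By multilinearity, $T_j$ is spanned by products of the following form. In $i\le m$ positions, put standard basis vectors; there are $\binom ji\ell^i$ choices. In the other positions, put columns of a matrix $O\in\mathbb R^{\ell\times d}$; there are $d^{j-i}$ choices of column indices.

Once these choices are fixed, the product is a homogeneous polynomial map of degree $j-i$ in the $d\ell$ entries of $O$. Its values lie in the span of its coefficients, of which there are $\binom{j-i+d\ell-1}{j-i}\le2^{j-i+d\ell}$. Therefore
$$\dim T_j\le2^{d\ell}\ell^m\sum_{i=0}^j\binom ji(2d)^{j-i}\le2^{d\ell}\ell^m(3d)^j .$$
Substituting in (8) completes the proof. ∎

We now prove the theorem. Take $\ell=\lfloor N/8\rfloor\ge N/16$, and write $k=k_S$. We will find $W\in\mathcal W$ such that
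$$\max_z\mathrm{KL}\big(K_W^1(z,\cdot)\,\|\,K_W^0(z,\cdot)\big)\le\ell I,\qquad I=C\min\{k(\omega+\ln N),\,r\omega\}, \tag{9}$$
with $C=54400$.

By convexity and data processing, this divergence is at most $\|Y\|_F^2/2=\omega r\ell/2$ for every $W$. So only the first term of the minimum needs proof. If $20k\ge\ell$, then $r\le320k$ and the same bound suffices. Otherwise set
$$d=20k<\ell,\qquad m=20kN,\qquad\Lambda=1700\,kN(\omega+\ln N).$$
We have $2^S\le B^{kN}$, and (C1) gives $e^\Lambda\le B^{kN}$.

**Choice of $W$.** Call $Y$ good if $\|Y\|^2\le28\omega N$. For good $Y$, Lemma 4 gives $L_Y$ with $\|L_Y\|_2^2\le e^\Lambda$ such that $\kappa_Y=\mathsf N_Y-L_Y\mathsf N_0$ is $(d,m)$-balanced. By (6) and Cauchy–Schwarz,
$$\|\kappa_Y\|_1\le2e^{\Lambda/2},\qquad\mu_m(\kappa_Y)\le2e^{\Lambda/2}(2N\sqrt\omega)^m .$$
Lemma 3 and (5) now give
$$\mathbb E_W\Delta_W(\kappa_Y)^2\le B^{2kN}\cdot8e^\Lambda B^{-5kN}\le B^{-N}.$$
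Average over $Y$ and apply Markov's inequality in $W$. Since $\mathbb P(W\in\mathcal W)\ge\frac34$, some $W\in\mathcal W$ satisfies
$$\mathbb E_Y\big[\mathbb 1\{Y\text{ good}\}\,\Delta_W(\kappa_Y)\big]\le2B^{-N/2}. \tag{10}$$
Fix this $W$.

**Information in one block.** Fix $z$ and a good $Y$. Let $p,q,\tilde q$ be row $z$ of $K_W^\kappa$ for $\kappa=\mathsf N_0$, $\mathsf N_Y$ and $L_Y\mathsf N_0$, respectively. Both $q$ and $\tilde q$ vanish wherever $p$ does, and we omit such states. By Cauchy–Schwarz,
$$\tilde q(z')^2\le p(z')\,\mathbb E\big[A(z,z'\mid\Theta,BW\Theta+G)\,L_Y(G)^2\big].$$
Dividing by $p(z')$ and summing gives $\sum\tilde q^2/p\le e^\Lambda$. The same argument with the full likelihood ratio gives $\sum q^2/p\le\exp(\|Y\|_F^2)$.

Let $E=\{z':q(z')\le2\tilde q(z')\}$. Then $\sum_Eq^2/p\le4e^\Lambda$. Outside $E$ we have $q<2(q-\tilde q)$, so $q(E^c)\le2\Delta_W(\kappa_Y)$. For any set $E'$ with $q(E')>0$, Jensen's inequality gives
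$$\sum_{E'}q\ln\frac qp\le q(E')\ln\Big(\sum_{E'}\frac{q^2}p\Big)+\frac1e .$$
Applying this to $E$ and to $E^c$ yields
$$\mathrm{KL}(q\|p)\le\Lambda+3+2\omega N^2\Delta_W(\kappa_Y).$$

For the remaining $Y$, use $\mathrm{KL}(q\|p)\le\omega N^2/2$. Convexity, (3) and (10) show that, for every $z$,
$$\mathrm{KL}\big(K_W^1(z,\cdot)\,\|\,K_W^0(z,\cdot)\big)\le\Lambda+3+\omega N^2(4B^{-N/2}+e^{-N})\le2\Lambda .$$
Since $N\le16\ell$, this proves (9).

**From information to delay.** Start both chains at the state given by Lemma 1, and put $T=b\ell\le2J+\ell$. By the chain rule and (9), the divergence between their $b$-step paths is at most $TI$. Apply data processing to the event that the alarm has occurred:
$$TI\ge\tfrac12\ln(\gamma/T)-\ln2 .$$
As $T,I\ge1$, it follows that $\ln\gamma\le2TI+\ln(4T)\le4TI$. Hence $J\ge\ln\gamma/(8I)-\ell/2$, which proves the theorem with $c=1/(8C)$. ∎

### Proof of Corollary 1

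For the upper bound, run Algorithm 1 with $k=\min\{r,\lfloor S/(4N\log_2B)\rfloor\}\ge1$. Since $h+1\le B^N$, it uses at most $4kN\log_2B\le S$ bits. Also $h+r\rho_U^2\le2\ln\gamma$, so $J\le512\ln\gamma/(k\omega)$.

For the lower bound, $\omega\ge\ln N$ makes the denominator in Theorem 2 at most $2\omega\min\{k_S,r\}$. The subtracted term $N$ is at most half of the main term, by $\ln\gamma\ge B^3$ and (C1). Both $k$ and $\min\{k_S,r\}$ are within absolute factors of $\min\{S/(N\log_2B),r\}$. Substituting $r\omega=u\rho_L^2$ gives the claim. ∎

### Proof of Theorem 3

Take $\ell=1$, $d=0$, $m=N$ and $\lambda=B^{1/8}$. A. A. Markov's inequality states that a polynomial $f$ of degree at most $N$ satisfies $\max|f'|\le(N^2/\lambda)\max|f|$ on $[-\lambda,\lambda]$. The functional $f\mapsto f(1)-f(0)$ therefore has norm at most $N^2/\lambda$ on these polynomials. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\pi$ on $[-\lambda,\lambda]$ with $\|\pi\|_1\le N^2/\lambda\le1$.

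Define
$$\kappa_Y=\mathsf N_Y-\mathsf N_0-\int\mathsf N_{tY}\,\pi(dt).$$
If $p$ is a polynomial of degree less than $N$, so is $t\mapsto\int p\,d\mathsf N_{tY}$. Hence $\kappa_Y$ is $(0,N)$-balanced. Moreover $\|\kappa_Y\|_1\le3$, and (6) gives $\mu_N(\kappa_Y)\le3(2\lambda N\sqrt\omega)^N$. Since $4^S\le B^{N/8}$, Lemma 3 and (5) give
$$\mathbb E_W\Delta_W(\kappa_Y)^2\le B^{N/8}\cdot18B^{-N/4}\le18/B .$$

As in (10), some $W\in\mathcal W$ has $\mathbb E_Y\Delta_W(\kappa_Y)\le9B^{-1/2}$. For this $W$ and every $z$,
$$\sum_{z'}|K_W^1(z,z')-K_W^0(z,z')|\le9B^{-1/2}+N^2B^{-1/8}\le B^{-1/10},$$
where the last step uses (C1).

Couple the two chains step by step, starting from the state given by Lemma 1. This gives
$$\tfrac12\le b/\gamma+bB^{-1/10}.$$
Finally, $J\ge1$, so $b=\lceil2J\rceil\le3J$. Therefore $J\ge\frac1{12}\min\{\gamma,B^{1/10}\}$. ∎
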